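# The Limits of Ranking Approaches for Measuring Multiclass Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** For binary forecasts, the empirical rankECE of Chatterjee and Barber has variance $O(1/n)$, and its mean never exceeds the $\ell_2$ Expected Calibration Error (ECE). Its mean also dominates the binned ECE of every partition into $K$ intervals, up to a correction of order $K/n$. They ask how these ideas extend to multivariate predictions. We fix the number $m$ of classes, consider all partitions of the simplex into $K\ge3$ convex sets, and find the smallest correction available to any statistic with the first two properties. For three classes and $K\le n$ it has order $(K/n)\log(en/K)$. For five or more classes and $K^2\le n$ it has order $(K^2/n)\log(en/K^2)$, and for four classes we obtain this order up to the logarithm. The quadratic lower bounds use predictions that lie on bin boundaries. A penalized maximum of binned estimators attains the upper bounds, and no ordering of the predictions does. Indeed, for $m\ge3$ and $K\ge m+2$, every such statistic built from pairs of labels has a correction of order at least $\min\{1,Kn^{-1/(m-1)}\}$.

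## 1 Introduction

A classifier with $m$ classes reports a probability vector $Z=f(X)$ in the simplex $\mathcal S\subset\mathbb R^m$. Writing the label $Y$ as a standard basis vector, the classifier is calibrated if $\mathbb E[Y\mid Z]=Z$. The usual measure of failure is

$$\mathrm{ECE}=\mathbb E\big\|\mathbb E[Y\mid Z]-Z\big\|^2 .$$

This quantity cannot be estimated without assumptions. It is therefore commonly replaced by a binned version, which depends on the bins and can miss miscalibration entirely [Kumar et al., 2019].

For two classes, Chatterjee and Barber [2026], henceforth [CB], remove the need to choose bins. They sort the predictions and average the products of adjacent residuals. The resulting statistic has three properties:

1. Its mean, the rankECE, is at most the ECE.
2. It concentrates around its mean at rate $n^{-1/2}$ for every distribution.
3. Its mean is at least the binned ECE minus $4K/n$ (in their scalar normalization), simultaneously for all partitions into $K$ intervals.

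Their construction needs a one-dimensional ordering, and they leave the multivariate case open. In this work we determine how much of the third property can be kept, by any method, when the first two are required.

### 1.1 Background and Related Works

#### 1.1.1 Multiclass calibration measures

Existing multiclass methods include kernel statistics [Widmann et al., 2019] and debiased binned statistics, which give minimax tests under smoothness assumptions [Lee et al., 2023]. Nearest-neighbor graphs are the standard multivariate substitute for ranks [Azadkia and Chatterjee, 2021]. All of these are built from pairs of labels.

Variational estimators instead measure the improvement in risk after recalibration [Berta et al., 2026]. Our statistic has this form, and its analysis follows penalized model selection [Barron et al., 1999; Liang et al., 2015]. Rossellini et al. [2025] study which binary measures are both testable and useful for decisions. Zhao et al. [2021] study calibration on the regions induced by decision problems, and Gopalan et al. [2024] study computational barriers when there are many classes. We are not aware of earlier bounds on the optimal correction in the third property when $m\ge3$.

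#### 1.1.2 Convex partitions and hidden structure

Our lower bounds use the inequality of Chapman and Robbins [1951], together with a low-degree projection of the likelihood ratio [Kunisky et al., 2019]. Thin strips are familiar alternatives in geometric detection [Arias-Castro et al., 2005]. The exponent $1/(m-1)$ for pairwise statistics also governs spanning paths with few crossings [Chazelle and Welzl, 1989]. Our proof of it adapts the averaging and finite-differencing arguments of discrepancy theory [Alexander, 1990; Chazelle et al., 1995].

Alon and Smorodinsky [2025] prove a Radon-type bound of order $K^2\log K$ for unions of $K$ convex sets in fixed dimension, and report quadratic lower bounds for that problem. For partitions we need a bound without the logarithm, which we prove by an entropy argument. Planar partitions with disjoint convex hulls are counted by Ge et al. [2026]; we include a short proof of the bound we use. Our quadratic constructions are inspired by the saddle-shaped polyhedron of Chazelle [1984]. We describe them through pairwise comparisons, as in León and Ziegler [2015].

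### 1.2 Our Contributions

Fix $m$, and take bins to be convex sets, which are intervals when $m=2$. Among statistics with mean at most the ECE and variance $O(1/n)$, the optimal correction for $K\ge3$ bins is as follows.

| Classes | Range | Order of the optimal correction |
|---|---|---|
| $m=2$ | $K\le n$ | $K/n$ |
| $m=3$ | $K\le n$ | $(K/n)\log(en/K)$ |
| $m=4$ | $K^2\le n$ | between $K^2/n$ and $(K^2/n)\log(en/K^2)$ |
| $m\ge5$ | $K^2\le n$ | $(K^2/n)\log(en/K^2)$ |

Thus the guarantee of [CB] is optimal in this class for two classes, and is unattainable for three. From four classes on, the correction vanishes exactly when $K=o(\sqrt n)$. The quadratic lower bounds use predictions on bin boundaries (Remark 3.1). For the smaller family of bins induced by decision problems, the order is $K\log n/n$ for every $m\ge3$, provided $K\le n^{1-\gamma}$ for a fixed $\gamma>0$.

We also show that ranking is polynomially suboptimal when $m\ge3$. With three classes, every ordering of the predictions incurs a constant correction at $K\asymp\sqrt n$, where the optimum is $n^{-1/2}\log n$.

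Section 2 defines the problem and our statistic. Section 3 gives the optimal corrections, and Section 4 treats rank-based and other low-degree statistics. Proofs are in the appendix.

## 2 A Penalized Measure for Multiclass Calibration

We observe $n\ge2$ independent draws $(Y_i,Z_i)$ from a distribution $P$. As in [CB], $Z$ is assumed nonatomic. Put $d=m-1$ and $W=Y-Z$, so that $\|W\|^2\le2$. Let $r(Z)=\mathbb E[W\mid Z]$.

Let $\mathcal C_K$ be the family of partitions of $\mathcal S$ into at most $K$ convex sets. These sets are automatically Borel (Appendix A.2). Define

$$\mathrm{binECE}_{\mathcal B}(P)=\sum_{B\in\mathcal B}\mathbb P(Z\in B)\,\big\|\mathbb E[W\mid Z\in B]\big\|^2,\qquad \mathrm{binECE}^*_K(P)=\sup_{\mathcal B\in\mathcal C_K}\mathrm{binECE}_{\mathcal B}(P).$$

For $m=2$, our ECE and binned ECE are twice those of [CB].

Call a statistic $T$ **$A$-valid** if, for every $P$,

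$$\mathbb E_PT\le\mathrm{ECE}(P)\qquad\text{and}\qquad \mathrm{Var}_P(T)\le A/n .$$

Its **correction** for $K$ bins is

$$s_K(T)=\sup_P\big\{\mathrm{binECE}^*_K(P)-\mathbb E_PT\big\}.$$

For $m=2$, twice the empirical rankECE is $16$-valid, has nonnegative mean, and has correction at most $8K/n$. This follows from [CB, Proposition 3.1, Lemma D.1 and Theorem 4.1].

For $m\ge3$, define

$$\rho_n(x)=\begin{cases}(x/n)\log(en/x),&0<x\le n,\\ 1,&x>n,\end{cases}\qquad v_K=\begin{cases}K,&m=3,\\ K^2,&m\ge4.\end{cases}$$

The function $\rho_n$ is nondecreasing and concave. Let $n_B$ and $\overline W_B$ be the number of samples and their mean residual in bin $B$, with empty bins contributing zero. Our statistic is

$$\widehat T_n=\max_{1\le K\le n}\ \max_{\mathcal B\in\mathcal C_K}\Big\{\sum_{B\in\mathcal B}\frac{n_B}{n}\|\overline W_B\|^2-C_0\,\rho_n(v_K)\Big\}.\tag{2.1}$$

**Proposition 2.1.** *Let $m\ge3$. There is a choice of $C_0$, depending only on $m$, such that the following hold for every $P$.*

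*(a) $\mathrm{Var}(\widehat T_n)\le16/n$, and $|\widehat T_n-\mathbb E\widehat T_n|\le\sqrt{32\log(2/\delta)/n}$ with probability at least $1-\delta$.*

*(b) For every $K\ge1$,*
$$\mathrm{binECE}^*_K(P)-(C_0+2)\rho_n(v_K)\le\mathbb E\widehat T_n\le\mathrm{ECE}(P).$$

*(c) $\mathbb E\widehat T_n\to\mathrm{ECE}(P)$ as $n\to\infty$.*

Like rankECE, this statistic requires no choice of bins. Unlike rankECE, its mean can be negative, by at most $C_0\log(en)/n$.

## 3 The Optimal Correction

### 3.1 Convex bins

Let $s^*(n,K)$ be the infimum of $s_K(T)$ over all $A$-valid statistics, which may depend on $K$.

**Theorem 3.1.** *Fix $m\ge2$ and $A\ge16$. For all $n\ge2$ and $K\ge3$, with constants depending only on $m$ and $A$:*

*(a) If $m=2$, then $s^*(n,K)\asymp\min\{1,K/n\}$.*

*(b) If $m=3$, then $s^*(n,K)\asymp\rho_n(K)$.*

*(c) If $m=4$, then $\min\{1,K^2/n\}\lesssim s^*(n,K)\lesssim\rho_n(K^2)$.*

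*(d) If $m\ge5$, then $s^*(n,K)\asymp\rho_n(K^2)$.*

*For each $m$, a single statistic attains the upper bound for all $K$.*

Two geometric effects explain the rates. Consider a region containing $\lambda$ samples, with miscalibration hidden in a small random subset. A random interval is exposed by adjacent pairs once it contains more than a constant number of samples. A random strip in the plane can contain about $\log\lambda$ samples, because two independent strips rarely share a pair. This gives the logarithm. Second, in dimension three or more, $K$ convex bins can have about $K^2$ interfaces, each hiding its own subset.

**Remark 3.1.** For $m=3$, the strip construction gives $Z$ a bounded density. In the constructions for (c) and (d), $Z$ is nonatomic but lies on shared bin boundaries, which are divided among the bins. We do not claim these quadratic bounds when $Z$ is required to have a density.

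**Remark 3.2.** Unbiased estimation is not essential. Suppose a measure $\Delta\le\mathrm{ECE}$ has an estimator $T$ with mean squared error at most $A/n$. Then $T-\sqrt{A/n}$ is $A$-valid, so the correction of $\Delta$ is at least $s^*(n,K)-2\sqrt{A/n}$.

For moderate $K$, the variance condition can be removed altogether. We ask only that the statistic be close to some value between the best binned ECE and the ECE.

**Corollary 3.1.** *Let $m=3$ or $m\ge5$, let $K\ge3$, and suppose $v_K\le n^{3/5}$. With the infimum over all statistics, and constants depending only on $m$,*

$$\inf_T\sup_P\Big(\mathbb E_P\,\mathrm{dist}\big(T,[\mathrm{binECE}^*_K(P),\mathrm{ECE}(P)]\big)^2\Big)^{1/2}\asymp\frac1{\sqrt n}+\frac{v_K\log n}{n}.$$

### 3.2 Bins induced by decisions

A decision problem with $K$ actions has utility vectors $u_1,\dots,u_K\in\mathbb R^m$. It assigns a forecast $z$ to the first action that maximizes $\langle u_k,z\rangle$. Let $\mathcal D_K\subset\mathcal C_K$ be the family of resulting partitions.

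**Proposition 3.1.** *Fix $m\ge3$ and $A\ge16$, and replace $\mathcal C_K$ by $\mathcal D_K$ in the definition of the correction. For $n\ge2$ and $K\ge3$, the optimal correction lies between $c\rho_n(K)$ and $C\min\{1,K\log n/n\}$, where $c,C>0$ depend only on $m$ and $A$.*

Thus the logarithmic loss already occurs for these bins, while the quadratic loss does not.

## 4 Comparing with Rank-Based Measures

Say that $T$ has **label degree at most $D$** if it is a sum of terms, each depending on at most $D$ labels. The terms may depend arbitrarily on all of $Z_1,\dots,Z_n$. Every statistic has degree at most $n$. Degree two includes kernel statistics, statistics on graphs built from the predictions, and binned estimators whose bins are chosen from the predictions.

**Theorem 4.1.** *Let $m\ge3$, and let $T$ be $A$-valid with label degree at most $D$. There is $c=c(m,A,D)>0$ such that the following hold.*

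*(a) If $D=2$ and $K\ge m+2$, then $s_K(T)\ge c\min\{1,Kn^{-1/(m-1)}\}$.*

*(b) If $D\ge3$ and $K\ge3$, then $s_K(T)\ge c\min\{1,K/n\}^{1-1/D}$. For $m\ge5$, the quantity $K/n$ can be replaced by $K^2/n$.*

Part (a) uses validity at only one calibrated distribution. Consequently it covers every ordering rule, with no further condition.

**Corollary 4.1.** *Let $m\ge3$ and $K\ge m+2$. Let the permutation $\pi$ be any measurable function of $Z_1,\dots,Z_n$, and put*

$$T_\pi=\frac1n\sum_{i=1}^{n-1}\langle W_{\pi(i)},W_{\pi(i+1)}\rangle .$$

*There are a distribution with $Z$ uniform on a cube in $\mathcal S$, and a partition $\mathcal B$ into at most $K$ parallel slabs, such that*

$$\mathrm{binECE}_{\mathcal B}-\mathbb ET_\pi\ge c(m)\min\{1,Kn^{-1/(m-1)}\}.$$

This covers space-filling curves, projections and shortest paths. Part (b) shows that products of any fixed number of labels also fall short of the optimum by a power of $n$.

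## 5 Discussion

The binary guarantee of rankECE has a multiclass counterpart, but the correction is larger and a different kind of statistic is needed to attain it.

Several questions remain. For four classes our bounds differ by a logarithm. We do not know whether the quadratic rate persists when $Z$ has a density. The statistic (2.1) optimizes over convex partitions, and we give no efficient algorithm for it. Finally, we have not tracked the dependence on the number of classes.

## A Proof of Proposition 2.1

Throughout the appendices, $c$ and $C$ are positive constants that may change between lines and do not depend on $n$ or $K$. We identify $\mathcal S$ with a subset of $\mathbb R^d$ through its first $d$ coordinates.

We use three published results.

- **(F1)** On $N$ planar points in general position there are at most $C^N$ noncrossing straight-line graphs [Ajtai et al., 1982].
- **(F2)** A binary class of VC dimension $v$ has a deterministic prediction rule with the following property. For every finite set $R$ and every function in the class, predicting each label in $R$ from the remaining labels in $R$ produces at most $v$ errors [Haussler et al., 1994].
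- **(F3)** A class of $[0,1]$-valued functions of pseudo-dimension at most $v$ has, for every probability measure and $\varepsilon\in(0,1]$, an $L^1$ $\varepsilon$-net of size at most $e(v+1)(2e/\varepsilon)^v$ [Haussler, 1995].

### A.1 Counting convex partitions

Call a map from a finite subset of $\mathbb R^d$ to $[K]$ *separated* if its fibers have pairwise disjoint convex hulls. Every partition in $\mathcal C_K$ induces such a map.

**Lemma A.1.** *On $N$ points of $\mathbb R^d$ there are at most $\exp(4K\sqrt{(d+1)N})$ separated maps. If $d=2$ and $N\ge2K$, these maps induce at most $(CN/K)^{CK}$ distinct partitions.*

*Proof.* Let $\pi$ be a uniformly random separated map. Independently, list the points in uniformly random order $x_1,\dots,x_N$. Put $v=d+1$, the VC dimension of halfspaces.

Suppose the labels of $x_1,\dots,x_{k-1}$ are known. For each pair of labels $i<j$, apply (F2) for halfspaces to predict $i$ or $j$ at $x_k$, using only the earlier points labeled $i$ or $j$. These predictions define a tournament on $[K]$. Let $L$ be the number of matches lost by the true label $\pi(x_k)$.

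Given $\pi$ and the set $\{x_1,\dots,x_k\}$, the point $x_k$ is uniform on that set. Any two fibers are separated by a hyperplane. So, by (F2), the probability that $\pi(x_k)\in\{i,j\}$ and this match is decided wrongly is at most $v/k$. Hence $\mathbb EL\le\binom K2v/k$.

If $q$ players in a tournament each lose at most $L$ matches, then $\binom q2\le qL$, so $q\le2L+1$. List the labels in increasing order of losses, breaking ties by index, and let $G$ be the number preceding the true label. Then $G\le2L$, so $\mathbb EG\le\mu_k:=vK^2/k$. The geometric distribution maximizes entropy for a given mean, so the entropy of $G$ is at most

$$\log(1+\mu_k)+\mu_k\log(1+1/\mu_k)\le2\sqrt{\mu_k}.$$

Here we used $\log(1+x)\le\sqrt x$. The order, the earlier labels and $G$ determine $\pi(x_k)$. By the chain rule, the entropy of $\pi$ is at most $\sum_k2\sqrt{\mu_k}\le4K\sqrt{vN}$. This proves the first claim.

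Now let $d=2$. A sufficiently small perturbation preserves all separated maps, so assume that no three points are collinear and no two share a first coordinate. The *spine* of a part is the segment, possibly a point, joining its leftmost and rightmost points. Spines are disjoint. Choosing their endpoints and applying (F1) gives at most $(eN/2K)^{2K}C^{2K}$ systems of spines.

Fix the spines. Extend vertical segments up and down from their endpoints until they meet another spine. This divides the plane into at most $3K+1$ trapezoids, some unbounded. Each remaining point is joined to its own spine by a vertical segment inside the hull of its part. That segment meets no other spine, so the point belongs to the spine at the top or bottom of its trapezoid.

The two groups within a trapezoid are separated by a line. If it contains $N_\tau$ points, Sauer's lemma allows at most $(N_\tau+1)^3$ assignments. By the AM–GM inequality, the product over trapezoids is at most $(1+N/(3K+1))^{3(3K+1)}$. The second claim follows. ∎

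**Lemma A.2.** *For $m\ge3$, the real functions that are constant on the bins of some partition in $\mathcal C_K$ have pseudo-dimension at most $Cv_K$.*

*Proof.* Suppose $N$ points are pseudo-shattered. A fixed partition with part sizes $N_j$ produces at most $\prod_j(N_j+1)\le(1+N/K)^K$ threshold patterns. Lemma A.1 gives

$$N\log2\le4K\sqrt{(d+1)N}+\sqrt{KN},$$

so $N\le CK^2$. If $d=2$ and $N\ge2K$, it gives $2^N\le(CN/K)^{CK}$, so $N\le CK$. ∎

### A.2 Completing the proof

**Measurability.** For two disjoint convex sets in $\mathbb R^d$, there are $d+1$ affine functions whose first nonzero value is positive on one set and negative on the other. To see this, separate the sets weakly by a hyperplane and induct within that hyperplane. Once either set is empty, use a constant function.

Each bin is the intersection of $\mathcal S$ with the resulting sets that separate it from the other bins. Thus $\mathcal C_K$ has a semialgebraic parametrization. Its bins are Borel, and $\widehat T_n$ is measurable by the Tarski–Seidenberg theorem.

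**Part (a).** Let $\mathcal G_K$ consist of the functions $g:\mathcal S\to\mathbb R^m$ with $\|g\|\le\sqrt2$ that are constant on the bins of some partition in $\mathcal C_K$. Optimizing the value in each bin gives

$$\widehat T_n=\max_{K\le n}\ \sup_{g\in\mathcal G_K}\Big\{\frac1n\sum_i\big(\|W_i\|^2-\|W_i-g(Z_i)\|^2\big)-C_0\rho_n(v_K)\Big\}.\tag{A.1}$$

Each summand lies in $[-6,2]$. Changing one observation therefore changes $\widehat T_n$ by at most $8/n$. The bounded-differences inequalities for the variance and the tails give (a).

**Part (b).** For $K\le n$, insert the population bin means into (A.1) to obtain the lower bound. For $K>n$, use $\widehat T_n\ge-C_0$ and $\mathrm{binECE}_K^*\le2$.

For the upper bound, put $\xi_i=W_i-r(Z_i)$ and

$$V_K=\sup_{g\in\mathcal G_K}\sum_i\big(\|\xi_i\|^2-\|W_i-g(Z_i)\|^2\big).$$

Since $\mathbb E(\|W_i\|^2-\|\xi_i\|^2)=\mathrm{ECE}$, it suffices to prove

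$$\mathbb E\max_{K\le n}\{V_K-C_0n\rho_n(v_K)\}\le0.\tag{A.2}$$

Condition on all the $Z_i$. For a fixed $g$, write $u_i=g(Z_i)-r(Z_i)$. The $i$th summand of $V_K$ is $2\langle u_i,\xi_i\rangle-\|u_i\|^2$. The variable $\langle u_i,\xi_i\rangle$ is centered and has range of length at most $\sqrt2\|u_i\|$. By Hoeffding's lemma and independence, the exponential of the sum has conditional mean at most one.

Suppose $v_K<n$. Apply Lemma A.2 and (F3) to each coordinate. This gives a net in $\mathcal G_K$ of empirical $L^1$ radius $Cv_K/n$ and log-cardinality at most $Cn\rho_n(v_K)$. Each summand is $6$-Lipschitz in $g(Z_i)$, so passing to the net costs at most $Cv_K$. Hence

$$\mathbb Ee^{V_K}\le e^{C_1n\rho_n(v_K)}$$

for some $C_1\ge2$. This also holds when $v_K\ge n$, because $V_K\le2n$.

Take $C_0=C_1+1$. Since $n\rho_n(v_K)\ge K$ for $K\le n$, the exponential of the maximum in (A.2) has mean at most $\sum_{K\ge1}e^{-K}<1$. Jensen's inequality proves (A.2).

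**Part (c).** Dyadic grids give convex partitions of $\mathcal S$. By martingale convergence, $\mathrm{binECE}_K^*\to\mathrm{ECE}$ as $K\to\infty$. In (b), let $n\to\infty$ and then $K\to\infty$. ∎

## B Proofs of results from Section 3

### B.1 Perturbing a distribution

Let $Q=\{z\in\mathcal S:z_1,\dots,z_d\in[1/(2m),1/m]\}$. Put $a=1/(4m)$ and $b=e_1-e_2$, where $e_k$ denotes a standard basis vector. Given a nonatomic law $\nu$ on $Q$ and a function $h:Q\to[-1,1]$, define $P_h$ by

$$Z\sim\nu,\qquad \mathbb E[Y\mid Z]=\eta(Z):=Z+a\,h(Z)\,b .$$

All class probabilities are at least $a$, and

$$\mathrm{ECE}(P_h)=2a^2\int h^2\,d\nu .$$

If $h$ is almost everywhere constant on each bin of $\mathcal B$, this also equals $\mathrm{binECE}_{\mathcal B}(P_h)$. Set $\omega=a^2(1/\eta_1+1/\eta_2)$, so that $\omega\le1/4$.

**Lemma B.1.** *Let $\delta$ be a random function with $|h+\delta|\le1$ and $\mathbb E\delta(z)=0$ for every $z$. Let $\delta'$ be an independent copy, and put $\Xi=\int\delta\delta'\omega\,d\nu$. If $T$ has label degree at most $D$ and finite variance under $P_h$, then*

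$$\big|\mathbb E_\delta\mathbb E_{h+\delta}T-\mathbb E_hT\big|^2\le\mathrm{Var}_h(T)\sum_{k=2}^D\frac{n^k}{k!}\,\mathbb E|\Xi|^k .$$

*Proof.* The likelihood ratio for one observation is $1+\delta(Z)\varphi$, where

$$\varphi=a\big(\mathbf 1\{Y=e_1\}/\eta_1-\mathbf 1\{Y=e_2\}/\eta_2\big).$$

Under $P_h$, given $Z$, this variable has mean zero and variance $\omega(Z)$. The mixture likelihood ratio is $\sum_{I\subset[n]}L_I$, with

$$L_I=\mathbb E_\delta\prod_{i\in I}\delta(Z_i)\varphi_i .$$

These terms are orthogonal, and $\mathbb E_hL_I^2=\mathbb E\,\Xi^{|I|}$. They vanish when $|I|=1$. They are orthogonal to $T$ when $|I|>D$, since every term of $T$ then omits a label in $I$. The difference of means is therefore the covariance of $T$ with $\sum_{2\le|I|\le D}L_I$. Apply Cauchy–Schwarz. ∎

### B.2 Hiding arcs and strips

Let $0<p\le1/8$, and let $\alpha,\beta$ be independent and uniform on $[0,1/4]$. We use two patterns in the unit square, each consisting of a law $\mu$ and a random set $H$.

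- **Arc:** $\mu$ is the law of $(x,x^2)$ with $x$ uniform on $[0,1]$, and $H=\{\beta<x<\beta+p\}$.
- **Strip:** $\mu$ is uniform on the square, and $H=\{\alpha x+\beta<y<\alpha x+\beta+p\}$.

In both cases $\mu(H)=p$. The function $q(w)=\mathbb P(w\in H)$ satisfies $q\le4p$ and $\int q\,d\mu=p$.

Say that $M$ copies of a pattern are *realizable with $K$ bins* if the support of $\mu$ has $M$ disjoint Borel embeddings in $Q$ with the following property. For every $p$ and every choice of sets $H_1,\dots,H_M$ in these copies, some partition in $\mathcal C_K$ has no bin meeting both $\bigcup_jH_j$ and its complement in the union of the copies. Any smaller number of copies is then also realizable.

Given such embeddings, let $\nu$ be the average of the copies of $\mu$. Start from $h_0=q$ on every copy. At each of $M$ steps, choose a uniformly random unmodified copy and replace $q$ there by $\mathbf 1_H$, with a fresh $H$. Call the resulting functions $h_1,\dots,h_M$. They satisfy

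$$\mathrm{ECE}(P_{h_0})\le a^2p,\qquad \mathrm{ECE}(P_{h_j})\le2a^2p,\qquad \mathrm{binECE}^*_K(P_{h_M})=2a^2p.\tag{B.1}$$

**Lemma B.2.** *Put $\lambda=n/M$ and $t=\lambda p$. Suppose $T$ has label degree at most $D$, and variance at most $A/n$ under every possible $P_{h_j}$. Let $\Gamma=|\mathbb E\,\mathbb E_{h_M}T-\mathbb E_{h_0}T|$. For an absolute constant $C$,*

$$\Gamma\le Cp\sqrt{Ate^t}\qquad\text{for arcs},$$

$$\Gamma\le Cp\sqrt{\frac A\lambda\Big(t^2\log\frac1p+\sum_{k=3}^D\frac{t^k}{k!}\Big)}\qquad\text{for strips}.$$

*Proof.* For independent sets $H,H'$, define

$$\Omega=\frac14\int|\mathbf 1_H-q|\,|\mathbf 1_{H'}-q|\,d\mu .$$

Then $\Omega\le p$ and $\Omega\le\mu(H\cap H')+12p^2$.

Condition on the history before a step at which $j$ copies remain unmodified, and apply Lemma B.1. Two independent versions of the step choose the same copy with probability $1/j$. In that case $|\Xi|\le\Omega/M$, and otherwise $\Xi=0$. Summing over steps and using $\sum_{j\le M}j^{-1/2}\le2\sqrt M$ gives

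$$\Gamma\le2\Big(\frac A\lambda\sum_{k=2}^D\frac{\lambda^k}{k!}\,\mathbb E\Omega^k\Big)^{1/2}.\tag{B.2}$$

Two arcs intersect with probability at most $8p$. Hence $\mathbb E\Omega^2\le Cp^3$, and $\mathbb E\Omega^k\le Cp^{k+1}$ for all $k\ge2$. The sum in (B.2) is at most $Cpt^2e^t$, which proves the first bound.

For strips, let $\gamma=|\alpha-\alpha'|$, whose density is at most $8$. We have $\mu(H\cap H')\le\min\{p,p^2/\gamma\}$. An intersection requires $|\beta-\beta'|\le\gamma+p$, which has conditional probability at most $8(\gamma+p)$. Therefore

$$\mathbb E\,\mu(H\cap H')^k\le64\int_0^{1/4}(\gamma+p)\min\{p,p^2/\gamma\}^k\,d\gamma .$$

This gives $\mathbb E\Omega^2\le Cp^4\log(1/p)$ and $\mathbb E\Omega^3\le Cp^5$. Since $\Omega\le p$, it follows that $\mathbb E\Omega^k\le Cp^{k+2}$ for all $k\ge3$. Substitute into (B.2). ∎

For an $A$-valid statistic, (B.1) now implies

$$s_K(T)\ge a^2p-\Gamma.\tag{B.3}$$

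### B.3 Realizing the patterns

**Lemma B.3.** *Let $M,L\ge1$. For a constant $C_m$ depending only on $m$:*

*(a) If $m\ge2$, then $M$ arcs are realizable with $2M+1$ bins.*

*(b) If $m\ge3$, then $M$ strips are realizable with $3M$ bins, using partitions in $\mathcal D_{3M}$.*

*(c) If $m\ge4$, then $L^2$ arcs are realizable with $C_mL$ bins.*

*(d) If $m\ge5$, then $L^2$ strips are realizable with $C_mL$ bins.*

*Proof of (a) and (b).* For (a), use the parameter $x$ to embed the arcs as disjoint segments along the first coordinate of $Q$. Cut $\mathcal S$ into parallel slabs at the endpoints of the sets $H_j$.

For (b), place the squares at $[2j,2j+1]\times[0,1]$ for $j\in[M]$, and rescale them into the first two coordinates of $Q$. Fix any other coordinates. Put

$$\ell_j=y-\alpha_j(x-2j)-\beta_j,\qquad c_j=2j+\tfrac12 .$$

For each $j$, introduce three actions whose utilities are $\Lambda(2c_jx-c_j^2)$ plus, respectively, $0$, $2\ell_j-p$ and $\ell_j$. These are affine in $z$, hence linear on $\mathcal S$. On square $j$, the common term exceeds that of every other group by at least $2\Lambda$. For large $\Lambda$, an action of group $j$ is therefore chosen there. Its third action is chosen exactly when $0<\ell_j<p$, that is, on $H_j$.

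*Proof of (c) and (d).* Let $F=2$ for (c) and $F=3$ for (d). We partition $\mathbb R^{F+1}$, with coordinates $(w_1,w_2,\tau_1,\dots,\tau_{F-1})$, into $F$ families of bins. Set $\tau_F=0$ and $w_3=(w_1+w_2)/2$. For $i\le F$, write

$$w_i=k_i+u_i,\qquad k_i\in\mathbb Z,\quad u_i\in(-\tfrac12,\tfrac12].$$

Define

$$\chi(w)=\max_{k\in\mathbb Z}(2kw-k^2),\qquad \Phi_i=\tau_i+\chi(w_i).$$

The function $\chi$ is convex and piecewise linear, with a kink at each half-integer.

For each $i<j$ and $(k,l)\in\mathbb Z^2$, we will choose an affine function $\psi_{ij}^{kl}$ of $(w_1,w_2)$ satisfying

$$\big|\psi_{ij}^{kl}-\{(w_i-k)-(w_j-l)\}\big|<\tfrac14\quad\text{whenever }|w_i-k|,\,|w_j-l|\le\tfrac12.\tag{B.4}$$

For $i<j$, family $i$ *beats* family $j$ if $\Phi_i>\Phi_j$, or if $\Phi_i=\Phi_j$ and $\psi_{ij}^{k_ik_j}\ge0$. Otherwise $j$ beats $i$. A point belongs to bin $(i,k_i)$ if $i$ beats every other family.

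**Step 1: the bins are convex.** It suffices to show that $R=\{k_i=k,\ i\text{ beats }j\}$ is convex for each $j\ne i$. Write $\psi^l$ for the comparison function used when $k_j=l$, with its sign chosen so that positive values favor $i$.

On the slab $\{k_i=k\}$, the difference $\Phi_i-\Phi_j$ is concave. It is nonnegative at the endpoints of any segment joining two points of $R$. So either it is positive throughout the open segment, and we are done, or it vanishes on the whole segment.

In the second case $\Phi_j$ is affine on the segment, so $w_j$ stays in some interval $[l-\frac12,l+\frac12]$. If both endpoints have the same $k_j$, a single affine comparison applies, and the segment lies in $R$.

Otherwise one endpoint has $w_j=l-\frac12$, and every other point of the segment has $k_j=l$. At that endpoint $\psi^{l-1}\ge0$, so (B.4) gives $u_i>\frac14$. Applying (B.4) again gives $\psi^l>0$ there. Since $\psi^l\ge0$ at the other endpoint, it is positive on the open segment. Thus $R$ is convex.

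**Step 2: the comparison functions.** Select the $L^2$ pairs $(k,l)\in\{2,4,\dots,2L\}^2$. For $F=3$, extend each to the selected triple $(k,l,(k+l)/2)$. Any two entries determine such a triple. For each selection, introduce the affine functions

$$x=2(w_1-k+w_2-l),\qquad y=100\{(w_1-k)-(w_2-l)\}.$$

For the index pairs in this selection, $|x|\le2$ on the regions in (B.4).

For $F=2$, given the parameter $\beta$ of this copy, set

$$\psi_{12}=\{y-(2\beta+p)x+\beta(\beta+p)\}/100 .$$

This satisfies (B.4). On $y=x^2$ it equals $(x-\beta)(x-\beta-p)/100$, so it favors family $2$ exactly on $H$.

For $F=3$, put $\ell=y-\alpha x-\beta-p/2$ and

$$\sigma_1=\frac x4+\frac\ell{200},\qquad \sigma_2=\frac x4-\frac\ell{200},\qquad \sigma_3=\frac x4+\frac p{400}.$$

Use $\psi_{ij}=\sigma_i-\sigma_j$ for the three index pairs of this triple. When $|x|\le2$, these scores differ by less than $1/200$ from $w_1-k$, $w_2-l$ and $w_3-(k+l)/2$, respectively. Hence (B.4) holds. Family $3$ wins both comparisons exactly when $|\ell|<p/2$, which is the strip $H$.

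For all remaining index pairs, use $\psi_{ij}^{kl}=(w_i-k)-(w_j-l)$.

**Step 3: every point has a bin.** This is immediate for $F=2$. For $F=3$, we must exclude a cycle of wins. A cycle forces $\Phi_1=\Phi_2=\Phi_3$.

If $k_1+k_2=2k_3$, all three comparisons come from common scores, either the $\sigma_i$ or the $u_i$, with ties broken by index. So there is no cycle.

Otherwise $u_1+u_2-2u_3$ is a nonzero integer. Along a cycle, (B.4) makes each of the three differences $u_i-u_j$ greater than $-\frac14$. They sum to zero, so each has absolute value less than $\frac12$. This gives $|u_1+u_2-2u_3|<1$, a contradiction.

**Step 4: the embeddings.** For each selection, the coordinates $(x,y)$ embed the unit square in the $(w_1,w_2)$-plane, inside the cell with the selected indices. Complete the embedding by setting $\tau_i=\chi(w_F)-\chi(w_i)$. All the $\Phi_i$ are then equal. By Step 2, a point of a copy belongs to family $F$ exactly when it lies in $H$. The embeddings do not depend on $p$ or on the sets $H$.

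The copies lie in a box $[0,2L+1]^2\times[-CL^2,CL^2]^{F-1}$. Identify this box, coordinate by coordinate, with the first $F+1\le d$ coordinate ranges of $Q$. Fix the remaining coordinates of the copies, and pull the partition back to $\mathcal S$. On $\mathcal S$ we have $|w_i|\le2m(2L+1)$, so at most $C_mL$ bins are nonempty. ∎

### B.4 Proof of Theorem 3.1

The upper bounds are Proposition 2.1 and, for $m=2$, the results of [CB] recalled in Section 2. For the lower bounds, let $T$ be $A$-valid and take $D=n$.

Suppose $M$ arcs are realizable. By discarding copies, assume $M\le n$. Choose $t\le1/8$ to be a sufficiently small constant depending on $m$ and $A$, and put $p=t/\lambda$. Lemma B.2 gives $\Gamma\le a^2p/2$. By (B.3),

$$s_K(T)\ge c\min\{1,M/n\}.\tag{B.5}$$

Now suppose $M$ strips are realizable. If $\lambda=n/M$ exceeds a sufficiently large constant $\lambda_0(m,A)$, take $t=\frac14\log\lambda$ and $p=t/\lambda\le1/8$. Lemma B.2 gives

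$$\Gamma\le Cp\sqrt{A\lambda^{-3/4}}\le a^2p/2,\tag{B.6}$$

so $s_K(T)\ge c\log\lambda/\lambda$.

If $n/M<\lambda_0\le n$, keep only $\lfloor n/\lambda_0\rfloor$ copies. Then $\lambda\in[\lambda_0,2\lambda_0]$, and the lower bound is a constant. If $n<\lambda_0$, apply (B.5) with one arc and three slabs. In every case,

$$s_K(T)\ge c\rho_n(M).\tag{B.7}$$

By Lemma B.3, we may take $M\asymp K$ arcs for $m=2$, $M\asymp K$ strips for $m=3$, $M\asymp K^2$ arcs for $m=4$, and $M\asymp K^2$ strips for $m\ge5$. In the last two cases, if $3\le K<C_m$, use one copy from part (a) or (b) of that lemma. The theorem follows from (B.5), (B.7) and concavity of $\rho_n$. ∎

### B.5 Proof of Corollary 3.1

The upper bound follows from Proposition 2.1.

For the term $n^{-1/2}$, compare $h\equiv\frac12$ with $h\equiv\frac12+\frac1{2\sqrt n}$. Each target interval is a single point, and these points differ by at least $a^2/\sqrt n$. The chi-squared divergence between the samples is at most $e^{1/16}-1$, so the two-point method applies. This also handles bounded $n$.

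For large $n$, realize $M$ strips with $cv_K\le M\le v_K$. Then $n\le\lambda^{5/2}$. Take $t=\frac14\log\lambda$ and $p=t/\lambda$, and suppose that $T$ has worst-case risk at most $a^2p/8$.

By (B.1), $\mathbb E_{h_j}T^2\le p^2$ for every possible $h_j$. Lemma B.2 therefore applies with $A=np^2\le t^2\lambda^{1/2}$. As in (B.6),

$$\Gamma\le Cpt\lambda^{-1/8}\le a^2p/2$$

for large $n$. But (B.1) and the assumed risk give

$$\Gamma\ge(2a^2p-a^2p/8)-(a^2p+a^2p/8)=3a^2p/4 .$$

This is a contradiction. Finally, $p\asymp v_K\log n/n$. ∎

### B.6 Proof of Proposition 3.1

The lower bound is (B.7) with Lemma B.3(b). The three parallel slabs used for bounded $n$ also form a partition in $\mathcal D_3$.

For the upper bound, let $K\le n$. The partition induced on the sample is determined by the signs of at most $nK^2$ linear functions of the $Km$ utility parameters. An arrangement of $N$ hyperplanes in $\mathbb R^k$ has at most $(2N+1)^k$ faces, so there are at most $(2n^3+1)^{Km}$ such partitions. Discretizing the bin values to accuracy $1/n$ gives a net of log-cardinality at most $CK\log(en)$.

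The argument of Appendix A.2 now applies to (2.1), with $\mathcal D_K$ in place of $\mathcal C_K$ and penalty $CK\log(en)/n$. The resulting statistic is $16$-valid. Its correction is at most $CK\log(en)/n$ for $K\le n$, and is bounded by a constant for every $K$. ∎

## C Proofs of results from Section 4

### C.1 Proof of Theorem 4.1(a)

Identify $Q$ affinely with $[0,1]^d$, and let $\nu$ be uniform. Define the step function

$$g=2^{-d}\sum_{k=0}^d(-1)^k\binom dk\mathbf 1_{[k,k+1)} .$$

It is supported in $[0,m)$. Its Fourier transform is $\widehat g(s)=2^{-d}(1-e^{-is})^{d+1}/(is)$, so

$$|\widehat g(s)|\le2\min\{|s|^d,|s|^{-1}\}.$$

Let $\theta$ be uniform on the unit sphere in $\mathbb R^d$, and put

$$R(s)=\int g(u)g(u+s)\,du,\qquad G(w)=\mathbb E\,R(\langle\theta,w\rangle).$$

By Fourier inversion and polar coordinates, $G$ is a constant multiple of the Fourier transform of $\xi\mapsto|\widehat g(\|\xi\|)|^2\|\xi\|^{1-d}$. This function is bounded and is $O(\|\xi\|^{-1-d})$ at infinity. Plancherel's theorem gives $\int G^2<\infty$.

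Take integers $1\le J\le N$. Independently of $\theta$, draw $U$ uniformly from $[-3mN,3mN]$ and independent uniform signs $\varepsilon_j$. Set

$$\delta(z)=\sum_{j=1}^J\varepsilon_j\,g\big(N\langle\theta,z\rangle-U-mj\big).$$

The summands have disjoint supports. Thus $|\delta|\le1$, and $\delta$ is constant on each of $mJ+2$ parallel slabs. Also $\mathbb E\delta(z)=0$.

For every $z\in[0,1]^d$ and every $j$, the argument of $g$ covers $[0,m]$ as $U$ varies. Hence, with $\kappa=J/(6mN)$,

$$\mathbb E[\delta(z)\delta(z')]=\kappa\,G\big(N(z-z')\big).$$

If $mJ+2\le K$, taking $z=z'$ gives

$$\mathbb E\,\mathrm{binECE}_K^*(P_\delta)=2a^2R(0)\kappa .$$

Apply Lemma B.1 at $h=0$ with $D=2$. Since $\omega\le1$,

$$\mathbb E\,\Xi^2\le\iint\big(\mathbb E[\delta(z)\delta(z')]\big)^2\,dz\,dz'\le\kappa^2N^{-d}\int G^2 .$$

Validity at the calibrated distribution $P_0$ gives $\mathbb E_0T\le0$ and $\mathrm{Var}_0(T)\le A/n$. Therefore

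$$\mathbb E\,\mathbb E_{P_\delta}T\le C\kappa\sqrt{An/N^d}.$$

Choose $N=\lceil C'n^{1/d}\rceil$, with $C'=C'(m,A)$ large enough that the right side is at most $a^2R(0)\kappa$. Take $J=\min\{N,\lfloor(K-2)/m\rfloor\}$. Some realization of $\delta$, together with its slabs $\mathcal B$, then satisfies

$$\mathrm{binECE}_{\mathcal B}(P_\delta)-\mathbb E_{P_\delta}T\ge a^2R(0)\kappa\ge c\min\{1,Kn^{-1/d}\}.\qquad∎$$

### C.2 Proof of Theorem 4.1(b)

Realize $M\asymp K$ strips, or $M\asymp K^2$ strips if $m\ge5$. Put $t=\varepsilon\lambda^{1/D}$ and $p=t/\lambda$, where $\varepsilon\in(0,1)$ is a constant. For sufficiently large $\lambda$, we have $t\ge1$ and $p\le1/8$. Moreover,

$$t^2\log(1/p)\le\lambda^{2/3}\log\lambda,\qquad \sum_{k=3}^D\frac{t^k}{k!}\le e\,\varepsilon^3\lambda .$$

Choose $\varepsilon$ small and then $\lambda_0$ large. For $\lambda\ge\lambda_0$, Lemma B.2 gives $\Gamma\le a^2p/2$. By (B.3), $s_K(T)\ge c\lambda^{1/D-1}$. For $\lambda<\lambda_0$, discard copies or use one arc, exactly as in the proof of (B.7). ∎

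### C.3 Proof of Corollary 4.1

The statistic $T_\pi$ has label degree at most two. Under $P_0$, conditional on the predictions, its summands are centered, uncorrelated and bounded in absolute value by $2$. Hence $\mathbb E_0T_\pi=0$ and $\mathrm{Var}_0(T_\pi)\le4/n$. These are the only properties used in Appendix C.1, whose construction has $Z$ uniform on $Q$ and uses parallel slabs. ∎
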